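# ORDER-OPTIMAL CANDIDATE-COUNT GUARANTEES FOR DISTRIBUTED GRAPH-BASED LEARNING WITH A FIXED NUMBER OF NEIGHBORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the semi-supervised learning protocol of Güler, Avestimehr and Ortega, a client learns the distances from a private point of $\{0,\dots,s\}^F$ to $\lambda$ points of its own. Privacy is measured by the number of integer candidates at the same distances. They estimated this number from below for $\lambda=1$ and left the general case open. For $s\ge2$, every fixed $\lambda\ge2$ and arbitrary neighbors, we show that its logarithm is asymptotic to the value of a convex program in $\lambda$ variables, provided the squared distances lie at a margin $\Delta\gg s^\lambda$ inside the convex hull of their possible values. This order is optimal: for $s\ge80\lambda$, a margin of $s^\lambda/(40\lambda)$ can leave a single candidate. For $\lambda=1$, we determine the worst-case count up to a factor polynomial in $F$ and $s$, when the squared distance is at most $(1-\eta)(F-7)\lceil s/2\rceil^2$ for a fixed $\eta>0$. In one of their MNIST settings, the guarantee rises from $1.46\times10^5$ to $10^{1341}$.

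*Index Terms*— Semi-supervised learning, privacy, lattice points on spheres, maximum entropy

## 1. INTRODUCTION

Data-owners can propagate labels over a joint similarity graph without exchanging their data, but each edge between two owners discloses a distance. Güler, Avestimehr and Ortega [1] measure the remaining privacy by counting the points consistent with these distances. For integer features and one neighbor at a distance in $[d_{min},d_{max}]$, their main theorem gives the lower estimate

$$\sim(d_{min}/2)^{n_0},\qquad n_0=\left\lfloor F\Big/\left(\frac{d_{max}^2}{\lceil s/2\rceil^2}+4\right)\right\rfloor. \tag{1}$$

With $\lambda$ neighbors one has to count the integer points of a box on an intersection of $\lambda$ spheres, which they describe as open.

Much is known for one sphere or ball without the box. Mazo and Odlyzko [2] showed that a theta-function bound for balls of squared radius proportional to $F$ is tight up to $e^{O(\sqrt F)}$. Dai, Gujjar and Stephens-Davidowitz [3] extended this to all radii at least one and gave explicit bounds for spheres. Finer estimates hold for small [4] and large [5] radii. For several equations, Barvinok and Hartigan [6] developed the maximum entropy bound and proved Gaussian approximations under conditions on the coefficients. Kuperberg, Lovett and Peled [7] count solutions under symmetry assumptions. Such hypotheses are not available when the coefficients are an adversary's data. Finally, [8, 9] show that suitable targets deep inside a cone or zonotope have an integer representation, whereas we need the number of representations.

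In this paper, we count exact solutions for arbitrary neighbors. For fixed $\lambda\ge2$, Theorem 2 shows that the maximum entropy bound gives the correct exponent once a margin, defined in Section 2, is much larger than $s^\lambda$. Proposition 1 shows that this order is necessary. Proposition 2 replaces it by $s^2\log(s+1)$, with high probability, when the neighbors carry one bit of noise per feature and $F$ is large enough. For $\lambda=1$, Theorem 1 replaces (1) by a bound that is optimal up to a polynomial factor, away from the largest distances.

Several ideas are borrowed. Rounding a linear program and repairing the error with reserved variables is a standard scheme; see [9]. Counting vertices through a random objective follows Barvinok [10], and our objective uses exponential clocks as in [11]. We apply the Steinitz lemma as Eisenbrand and Weismantel do [12]. Passing to the span of short kernel vectors resembles a step in [13]. The four-square step in Theorem 1 comes from [1].

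**Notation.** Throughout, $s\ge2$, $\mathcal X=\{0,\dots,s\}$, $q=s+1$, $c=\lfloor s/2\rfloor$, $h=\lceil s/2\rceil$ and $[F]=\{1,\dots,F\}$. The unit vectors are $\mathbf e_i$ and the all-ones vector is $\mathbf 1$. Logarithms are natural. Constants in $O(\cdot)$ depend only on $\lambda$.

## 2. THE INFERENCE FRAMEWORK

An adversary knows the neighbors $a_1,\dots,a_\lambda\in\mathcal X^F$ of a private point $x\in\mathcal X^F$. Define

$$f_i(t)=\big((t-a_{ki})^2\big)_{k\in[\lambda]},\qquad T(y)=\sum_{i\in[F]}f_i(y_i),$$

and let $T_{\mathcal I}$ be the same sum over $i\in\mathcal I$. The protocol reveals the vector of squared distances $D=T(x)$. The privacy metric of [1] is

$$N=|\{y\in\mathcal X^F:T(y)=D\}|.$$

**Entropy.** For $\theta\in\mathbb R^\lambda$, let $Z_i(\theta)=\sum_{t\in\mathcal X}e^{-\theta\cdot f_i(t)}$ and

$$\Psi(\theta)=\theta\cdot D+\sum_i\log Z_i(\theta),\qquad H=\inf_\theta\Psi(\theta).$$

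This convex program is the dual form of the maximum entropy problem in [6]. Since $e^{\Psi(\theta)}=\sum_ye^{\theta\cdot(D-T(y))}$, we always have

$$N\le e^H. \tag{2}$$

**Margin.** The margin $\Delta$ is the largest number such that $D+[-\Delta,\Delta]^\lambda$ lies in the convex hull of $T(\mathcal X^F)$. It is at most $Fs^2/2$. For $\lambda=1$, it is the distance from $D$ to the nearer end of its range, so it plays the role of $d_{min}$ and $d_{max}$. A neighbor in the affine hull of the others reveals nothing new and forces $\Delta=0$, so such neighbors should be dropped first.

## 3. PRIVACY ANALYSIS

We first produce many approximate solutions and then make them exact. We begin by relating the entropy to the margin.

**Lemma 1.** *Let $\kappa=\Delta/s^2>0$. Then $\Psi(\theta)\ge\Delta\|\theta\|_1$ for all $\theta$, and*

$$H\ge\kappa\log(sF/\kappa)\ge\kappa\log q,\qquad H\ge F\log\frac{\Delta}{2Fs}.$$

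*Proof.* Let $y_i^*\in\mathcal X$ minimize $\theta\cdot f_i$. The definition of $\Delta$ gives $\theta\cdot(D-T(y^*))\ge\Delta\|\theta\|_1$. Hence

$$\Psi(\theta)\ge\Delta\|\theta\|_1+F\log\big(1+se^{-s^2\|\theta\|_1}\big).$$

This proves the first claim. The first bound on $H$ follows from $1+u\ge(u/\epsilon)^\epsilon$ with $\epsilon=\kappa/F\le1/2$. For the second, keep in $Z_i$ only a run of $1+\lfloor\Delta/(2Fs)\rfloor$ consecutive values containing $y_i^*$. Each of them satisfies $\|f_i(t)-f_i(y_i^*)\|_\infty\le\Delta/F$. □

**Lemma 2.** *Let $F\ge4$ and $\emptyset\ne\mathcal I\subseteq[F]$. For $i\in\mathcal I$, let $\mathcal X_i\subseteq\mathcal X$ be a nonempty integer interval and $Z_i'(\theta)=\sum_{t\in\mathcal X_i}e^{-\theta\cdot f_i(t)}$. Suppose $b\in\mathbb R^\lambda$ and $H'\in\mathbb R$ satisfy*

$$\theta\cdot b+\sum_{i\in\mathcal I}\log Z_i'(\theta)\ge H'\quad\text{for all }\theta. \tag{3}$$

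*Then at least $e^{H'}(Fq)^{-4\lambda}$ vectors $y\in\prod_i\mathcal X_i$ have a residual $\delta=b-T_{\mathcal I}(y)$ with*

$$0\le\delta_1\le\lambda s^2,\qquad|\delta_k-\delta_1|\le2\lambda s\quad(k\in[\lambda]). \tag{4}$$

*Proof.* Consider probability vectors $p_i$ on $\mathcal X_i$ with $\sum_{i,t}p_i(t)f_i(t)=b$. They exist, since otherwise a separating direction would send the left side of (3) to $-\infty$. Draw independent points $\xi_i$ uniformly from the probability simplices on $\mathcal X_i$, and minimize $\sum_{i,t}p_i(t)\log\xi_i(t)$ over these $p$.

This linear program has columns $(\mathbf e_i,f_i(t))$, indexed by pairs $(i,t)$. A feasible basis is a maximal independent set $\mathcal Q$ of columns that supports a feasible $p$, necessarily unique. By the simplex method [14], some feasible basis is optimal, meaning that there are $u_i$ and $\theta$ with

$$\log\xi_i(t)\ge u_i-\theta\cdot f_i(t),\quad\text{with equality on }\mathcal Q. \tag{5}$$

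Fix a feasible basis $\mathcal Q$. It has at most $|\mathcal I|+\lambda$ columns, at least one for each feature. So the set $\mathcal J$ of features with several columns has size at most $\lambda$ and owns at most $2\lambda$ columns. Every other feature has a single column $(i,y_i)$.

Condition on $(\xi_j)_{j\in\mathcal J}$. Since $\mathcal Q$ spans all columns, each $f_i(t)-f_i(t')$ is a combination of differences $f_j(t_1)-f_j(t_2)$ with $j\in\mathcal J$ and $(j,t_1),(j,t_2)\in\mathcal Q$. The equalities in (5) therefore determine all the distributions $\mu_i(t)=e^{-\theta\cdot f_i(t)}/Z_i'(\theta)$. Optimality says that each basis column minimizes $\xi_i(t)/\mu_i(t)$ within its feature. This minimum is at most one, so $\mu_i(t)\ge\xi_i(t)$ on $\mathcal Q$.

For $i\notin\mathcal J$, the minimizer is $y_i$ with probability $\mu_i(y_i)$, because $\xi_i$ is a normalized vector of independent exponentials. Put $\tau=1/(2Fq^2)$. The conditional probability that $\mathcal Q$ is optimal and all $\xi_i(t)\ge\tau$ is thus either zero or at most

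$$\prod_{i\notin\mathcal J}\mu_i(y_i)\le\tau^{-\lambda}\prod_{i,t}\mu_i(t)^{p_i(t)}\le\tau^{-\lambda}e^{-H'},$$

where the last step is (3). Since $\Pr[\xi_i(t)<\tau]\le s\tau$, all weights are at least $\tau$ with probability at least $1/2$. Hence there are at least $\frac12\tau^\lambda e^{H'}$ feasible bases.

For each one, complete $y$ on $\mathcal J$ by rounding the mean of $p_j$ toward $a_{1j}$. By Jensen's inequality, feature $j$ contributes a number in $[0,s^2]$ to $\delta_1$. It contributes at most $2s$ to $|\delta_k-\delta_1|$, since $(t-a_{kj})^2-(t-a_{1j})^2$ is affine with slope at most $2s$ in absolute value. This gives (4). A basis is determined by $y$ and the columns owned by $\mathcal J$, so each $y$ arises at most $(Fq)^{2\lambda}$ times. The count follows from $F\ge4$. □

**One Neighbor.** For $\lambda=1$, let $N^*(D)$ be the minimum over $a\in\mathcal X^F$ of the number of $y\in\mathcal X^F$ with $\|y-a\|^2=D$. Define

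$$Z^*(\theta)=\min_{\alpha\in\{0,c\}}\sum_{t=0}^se^{-\theta(t-\alpha)^2},\qquad\psi_n(\theta)=\theta D+n\log Z^*(\theta),\qquad\Phi_n(D)=\inf_{\theta\in\mathbb R}\psi_n(\theta).$$

**Theorem 1.** *Let $n=F-7\ge1$, and let $D\in[0,nh^2]$ be an integer. Then*

$$e^{\Phi_n(D)}(Fq)^{-4}\le N^*(D)\le e^{\Phi_F(D)}.$$

*If $D\le(1-\eta)nh^2$ with $0<\eta\le1$, the two bounds differ by a factor of at most $F^4q^{4+14/\eta}$.*

**Remark 1.** The range $[0,nh^2]$ covers every case in which $n_0\ge2$. Estimate (1) cannot hold uniformly in $F$: the count is at most $(2F+1)^D$, while (1) grows exponentially in $F$ for fixed distances above 2. Theorem 1 has no asymptotic qualification.

*Proof.* The sum $\sum_te^{-\theta(t-\alpha)^2}$ is invariant under $\alpha\mapsto s-\alpha$. For $\alpha<c$, raising $\alpha$ by one changes it by $e^{-\theta(\alpha+1)^2}-e^{-\theta(s-\alpha)^2}$, which has the sign of $\theta$. Its minimum over $\alpha\in\mathcal X$ is therefore $Z^*(\theta)$, attained at $0$ for $\theta\ge0$ and at $c$ for $\theta\le0$. The upper bound is (2) for the neighbors $0$ and $c\mathbf 1$.

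We have $\psi_n\ge0$ for $\theta\ge0$, and $\psi_n\ge|\theta|(nh^2-D)\ge0$ for $\theta\le0$. Apply Lemma 2 to the first $n$ features, with $b=D$ and $H'=\Phi_n(D)$. Each residual is an integer in $[0,4h^2]$, so it equals $jh^2+j'$ with $0\le j\le3$ and $0\le j'\le h^2$. By Lagrange's four-square theorem, it is a sum of seven squares, each at most $h^2$. Every feature allows a deviation of any size up to $h$, so the last seven features complete the vector to an exact solution.

If $D\le(1-\eta)nh^2$, the bounds on $\psi_n$ give $\log Z^*\le\log q+\psi_n/(\eta n)$ for all $\theta$. Together with $\Phi_n\le n\log q$, this yields $\Phi_F\le\Phi_n+7(1+1/\eta)\log q$. □

**Several Neighbors.** From now on, $\lambda\ge2$ and $m=\lambda-1$. The next lemma lets us raise all squared distances by the same amount, using a number of features that does not depend on $s$.

**Lemma 3.** *Let $n=80(\lambda+1)$. There is $E_0=O(s)$ such that, for any $\lambda+1$ vectors in $\mathcal X^{2n}$ and any even $E\ge E_0$, some $u\in\mathbb Z^{2n}$ is orthogonal to all of them and has $\|u\|^2=E$.*

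*Proof.* Split the coordinates into two halves, and view $\mathbb Z^n$ as $(n/4)$-tuples of quaternions with integer coefficients. Call $v\in\mathbb Z^n$ admissible for a half if $v,\mathrm iv,\mathrm jv,\mathrm kv$ are orthogonal to the given vectors on that half. These are $n/20$ linear equations with coefficients bounded by $s$.

Siegel's lemma [15] says that $j$ such equations in $j'>j$ unknowns have a nonzero integer solution with entries bounded by $(j's)^{j/(j'-j)}$. So any $9n/20$ coordinates support a nonzero admissible vector of length $O(s^{1/8})$. Choose one such $v$ in the first half, and put $k=\|v\|^2=O(s^{1/4})$.

In the second half, these short vectors span a space $W$ of dimension greater than $n/2$. The lattice $\Lambda=W\cap\mathbb Z^n$ consists of admissible vectors, and every point of $W$ is within $O(s^{1/8})$ of it. Since $\Lambda$ is primitive, its reduction modulo any prime $p$ has dimension greater than $n/2$ and is not self-orthogonal. By polarization, some $v_p\in\Lambda$ has squared norm not divisible by $p$ (by 4, if $p=2$). This property depends only on $v_p$ modulo $p\Lambda$.

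By the Chinese remainder theorem, choose $v'\equiv v_p$ modulo $p\Lambda$ for all $p\mid k$, and reduce it modulo $k\Lambda$ to length $O(ks^{1/8})$. Then $k'=\|v'\|^2=O(s^{3/4})$ and $\gcd(k,k')$ divides 2. Every even $E\ge kk'$ equals $jk+j'k'$ with integers $j,j'\ge0$, and $kk'=O(s)$. Lagrange's theorem gives integer quaternions $\omega,\omega'$ of squared norms $j,j'$. Take $u=(\omega v,\omega'v')$. □

The differences between the squared distances are affine in $y$. To track them, let $G=\mathbb Z^m\times\mathbb Z/2\mathbb Z$ and

$$g_i=(a_{2i}-a_{1i},\dots,a_{\lambda i}-a_{1i};\,1)\in G,\qquad L(y)=\sum_iy_ig_i.$$

Expanding the squares gives

$$(D-T(y))_{k+1}-(D-T(y))_1=-2L(x-y)_k\quad(k\in[m]). \tag{6}$$

The last coordinate of $L(x-y)$ is the parity of $(D-T(y))_1$. Thus $L(y)=L(x)$ implies $D-T(y)=E\mathbf 1$ with $E$ even.

Let $G_k$ consist of the elements of $G$ whose $\mathbb Z^m$ part has sup norm at most $ks$, so $|G_k|=2(2ks+1)^m$. Let $\Gamma(\mathcal U)$ be the group generated by the $g_i$ with $i\in\mathcal U$.

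A set of features is *dissociated* if it supports no nonzero $\{0,\pm1\}$ vector in the kernel of $L$. Let $\ell=O(\log q)$ be the least positive integer with $2^\ell>|G_\ell|$. By pigeonhole, dissociated sets have fewer than $\ell$ elements.

**Lemma 4.** *For an integer $k\ge1$, each $\beta\in\Gamma(\mathcal U)\cap G_k$ is reached from $0$ by a path with steps $\pm g_i$, $i\in\mathcal U$, whose vertices are distinct and lie in $G_{k+m}$.*

*Proof.* The Steinitz lemma [16] states that vectors of norm at most $s$ in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $ms$. Write $\beta$ as a sum of steps. Apply the lemma to their $\mathbb Z^m$ parts, together with $k$ copies of $-1/k$ times the $\mathbb Z^m$ part of $\beta$. Then delete these copies and erase loops. □

Call $s$ *large* if it exceeds a sufficiently large constant depending on $\lambda$, and *small* otherwise. Put $w=\lfloor s/(4\ell)\rfloor$ for large $s$, and $w=0$ for small $s$.

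A *corrector of size $r\ge1$* for $x$ consists of:

- disjoint sets $\mathcal C,\mathcal B\subseteq[F]$ with $|\mathcal C|\le r$ and $|\mathcal B|\le\ell$;
- a vector $y^0\in\mathcal X^{\mathcal C}$;
- a map $\beta\mapsto z(\beta)\in\mathbb Z^{\mathcal C\cup\mathcal B}$ whose entries on $\mathcal B$ lie in $[-w,w]$.

It must have the following property. If $y\in\mathcal X^F$ equals $y^0$ on $\mathcal C$, lies in $[w,s-w]$ on $\mathcal B$, and has $\beta=L(x-y)\in G_\lambda$, then $y+z(\beta)\in\mathcal X^F$ and $L(z(\beta))=\beta$.

**Lemma 5.** *If $\Delta>0$ and $x$ has a corrector of size $r$, then*

$$\log N\ge\big(1-O(rs^2/\Delta)\big)H-4\lambda\log(Fq).$$

*Proof.* Since $N\ge1$, we may assume that $\Delta/(rs^2)$ exceeds a large constant. Then so does $F/r$. Put $\rho=r+\lambda+1$. Reserve a set $\mathcal S$ of $O(r)$ features outside $\mathcal C$, possibly meeting $\mathcal B$. For large $s$, it consists of $100\rho$ blocks of $160(\lambda+1)$ features. For small $s$, it has $3\rho s^2+q^\lambda$ features.

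Extend $y^0$ by the value $c$ on $\mathcal S$, and let $\mathcal I=[F]\setminus(\mathcal C\cup\mathcal S)$. Take $\mathcal X_i=\{w,\dots,s-w\}$ on $\mathcal B\cap\mathcal I$, take $\mathcal X_i=\mathcal X$ on the rest of $\mathcal I$, and set

$$b=D-T_{\mathcal C\cup\mathcal S}(y^0)-2\rho s^2\mathbf 1.$$

For $i\in\mathcal C\cup\mathcal S$, we have $\log Z_i+\theta\cdot f_i(y_i^0)\le\log q+s^2\|\theta\|_1$. For $i\in\mathcal B\cap\mathcal I$, moving the excluded values inward by $w$ gives a map $\mathcal X\to\mathcal X_i$ that is at most two-to-one. Hence $\log Z_i\le\log Z_i'+\log2+2sw\|\theta\|_1$. Since $\ell=O(\log q)$ and $2\ell sw\le s^2$, Lemma 1 gives

$$\theta\cdot b+\sum_{i\in\mathcal I}\log Z_i'\ge\Psi-O(r)\big(\log q+s^2\|\theta\|_1\big)\ge\big(1-O(rs^2/\Delta)\big)\Psi.$$

So Lemma 2 applies with $H'=(1-O(rs^2/\Delta))H$.

Extend each resulting vector by $y^0$ to a point $y\in\mathcal X^F$. By (4) and (6), $\beta=L(x-y)\in G_\lambda$. Let $y'=y+z(\beta)$. This changes the first squared distance by at most $rs^2+2\ell sw\le(r+1)s^2$. Therefore $D-T(y')=E\mathbf 1$ with $E$ even and $\rho s^2\le E\le3\rho s^2$. We remove this error on $\mathcal S$.

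*Case 1: $s$ is large.* Split $E$ into $100\rho$ even parts, each within 2 of their average. Every part lies in $[E_0,s^2/25]$. On each block, Lemma 3 gives a vector $u$ orthogonal to $y',a_1,\dots,a_\lambda$ whose squared norm is the corresponding part. Adding $u$ raises $T$ by $\|u\|^2\mathbf 1$. The point stays in the box because $\|u\|_\infty\le s/5$ and $|y_i'-c|\le w\le s/4$ on $\mathcal S$.

*Case 2: $s$ is small.* Here $y'=c$ on $\mathcal S$. This set contains $E/2$ disjoint pairs $\{i,j\}$ with $a_{ki}=a_{kj}$ for all $k$. Replacing $(c,c)$ by $(c-1,c+1)$ on one pair raises $T$ by $2\cdot\mathbf 1$.

In both cases we reach an exact solution, which together with $\beta$ determines $y$. So $N\ge e^{H'}(Fq)^{-4\lambda}/|G_\lambda|$. Finally, $\log|G_\lambda|=O(\log q)=O(s^2H/\Delta)$ by Lemma 1. □

The main result follows once we construct a small corrector.

**Theorem 2.** *For each $\lambda\ge2$ there is a constant $C_\lambda$ such that, for all $s\ge2$, all $F$, and all $x,a_1,\dots,a_\lambda\in\mathcal X^F$ with margin $\Delta>0$,*

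$$\Big(1-\frac{C_\lambda s^\lambda}{\Delta}\Big)H-4\lambda\log(Fq)\le\log N\le H. \tag{7}$$

**Remark 2.** By Lemma 1, $\log(Fq)=o(H)$ when $\Delta/s^2\to\infty$. So for fixed $\lambda$, we have $\log N=(1-o(1))H$ whenever $\Delta/s^\lambda\to\infty$. If $\Delta\ge C_\lambda s^\lambda$, we also obtain a guarantee in the form of (1):

$$N\ge(Fq)^{-4\lambda}\Big(\frac{\Delta}{2Fs}\Big)^{(1-C_\lambda s^\lambda/\Delta)F}.$$

*Proof.* By (2) and Lemma 5, it suffices to build a corrector of size $O(s^{m-1})$.

Suppose first that $s$ is small. Let $M=|G_{2\lambda}|$, and let $\mathcal U$ contain the features whose value $g_i$ occurs at least $M$ times. Put into $\mathcal C$ all features outside $\mathcal U$, with $y^0_i=x_i$. Add $M$ features for each frequent value, with $y_i^0=c$. Then $|\mathcal C|=O(1)$, and every error $\beta$ lies in $\Gamma(\mathcal U)$. Lemma 4 writes $\beta$ with fewer than $M$ steps, and each step is made by changing a separate reserved feature by $\pm1$. Take $\mathcal B=\emptyset$.

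Now let $s$ be large. Put $M=|G_{7\lambda}|$ and $K=\lceil M/\lfloor s/8\rfloor\rceil=O(s^{m-1})$.

*Step 1: Reserving features.* For $\mathcal U\subseteq[F]$, let $W(\mathcal U)$ be the real span of the *short relations*, namely the $v\in\mathbb Z^{\mathcal U}$ with $L(v)=0$ and $\|v\|_1\le4m\sqrt s$. On any $4m$ features there are more than $s^{2m}$ integer vectors with entries in $[0,\sqrt s]$, and $L$ takes $O(s^{3m/2})$ values on them. So any $4m$ features support a nonzero short relation, and $\mathbb R^{\mathcal U}/W(\mathcal U)$ has dimension less than $4m$.

Remove sets $\mathcal A_1,\dots,\mathcal A_K$ from $\mathcal U$ in turn. At each turn, consider the images in this quotient of the unit vectors not yet removed, and let $\mathcal A_k$ index a maximum-volume basis of their span, possibly empty. Call the remainder $\mathcal U'$. By Cramer's rule, for every $i\in\mathcal U'$ and every $k$, the vector $\mathbf e_i$ is congruent modulo $W(\mathcal U)$ to a vector in $[-1,1]^{\mathcal A_k}$.

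Iterate with $\mathcal U_0=[F]$ and $\mathcal U_{j+1}=\mathcal U_j'$, and let $\nu_j=|\Gamma(\mathcal U_j)\cap G_{2\lambda}|$. Since $1\le\nu_j=O(s^m)$, some $j<2m$ has $\nu_j/\nu_{j+1}=O(\sqrt s)$. Fix $\mathcal U=\mathcal U_j$, and write $W=W(\mathcal U)$, $\Gamma=\Gamma(\mathcal U)$ and $\Gamma'=\Gamma(\mathcal U')$.

Let $\mathcal C=[F]\setminus\mathcal U'$, so $|\mathcal C|\le8m^2K$. Set $y^0=x$ outside $\mathcal U$ and $y^0=c$ on $\mathcal U\setminus\mathcal U'$. Every error $\beta$ to be corrected then lies in $\Gamma\cap G_\lambda$.

*Step 2: Representing the error mostly on $\mathcal U'$.* Cover $[-4\lambda s,4\lambda s]^m$ by $4^m$ cubes of side $2\lambda s$. Taking differences within each cube shows that $|\Gamma\cap G_{4\lambda}|\le4^m\nu_j$. A coset of $\Gamma'$ that meets $\Gamma\cap G_{2\lambda}$ has at least $\nu_{j+1}$ points in $\Gamma\cap G_{4\lambda}$. Hence there are $O(\sqrt s)$ such cosets.

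Take the path from $0$ to $\beta$ in $\Gamma\cap G_{2\lambda}$ given by Lemma 4. Starting at $0$, jump to the last vertex of the path in the current coset, take the next step of the path, and repeat until $\beta$ is reached. No coset is revisited, so only $O(\sqrt s)$ original steps are used.

Each jump lies in $\Gamma'\cap G_{4\lambda}$. Replace it by the path from Lemma 4 with steps from $\mathcal U'$. These paths stay in $G_{7\lambda}$ and occupy distinct cosets, so their total length is at most $M$. We obtain

$$\beta=L(u+u'),\qquad u\in\mathbb Z^{\mathcal U'},\ \|u\|_1\le M,\qquad u'\in\mathbb Z^{\mathcal U},\ \|u'\|_1=O(\sqrt s).$$

*Step 3: Coarse correction.* Split $u$ into signed unit vectors and assign at most $\lfloor s/8\rfloor$ of them to each $\mathcal A_k$. By Step 1, the polytope

$$\{\zeta\in\mathbb R^{\mathcal U\setminus\mathcal U'}:\|\zeta\|_\infty\le\lfloor s/8\rfloor,\ u-\zeta\in W\}$$

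is nonempty. A vertex $\zeta$ has fewer than $4m$ noninteger entries. Round them to obtain $z'$. The integer vector $v=u+u'-z'$ is then within $\ell_1$ distance $O(\sqrt s)$ of $u-\zeta\in W$.

*Step 4: Fine correction.* Let $\mathcal B_0$ be a maximal dissociated subset of $\mathcal U$. By maximality, each $g_i$ with $i\in\mathcal U$ equals $L(\phi(\mathbf e_i))$ for some $\phi(\mathbf e_i)\in\{0,\pm1\}^{\mathcal B_0}$. Extend $\phi$ linearly. It preserves $L$ on integer vectors and satisfies $\|\phi(\cdot)\|_\infty\le\|\cdot\|_1$.

The space $\phi(W)$ has a basis consisting of fewer than $\ell$ images of short relations. Round the coefficients of $\phi(u-\zeta)$ in this basis. This gives $v'\in\mathbb Z^{\mathcal B_0}$ with $L(v')=0$ and $\|v'-\phi(u-\zeta)\|_\infty=O(\ell\sqrt s)$. Thus $z''=\phi(v)-v'$ satisfies

$$L(z'')=L(v),\qquad\|z''\|_\infty=O(\ell\sqrt s)\le w,$$

where the last inequality uses $\ell=O(\log q)$ and that $s$ is large.

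Take $\mathcal B=\mathcal B_0\cap\mathcal U'$ and $z(\beta)=z'+z''$. Then $L(z(\beta))=\beta$. The entries of $z(\beta)$ are bounded by $3s/8$ on $\mathcal U\setminus\mathcal U'$ and by $w$ on $\mathcal B$, and they vanish elsewhere. So the corrected point lies in $\mathcal X^F$. □

**Optimality.** We next show that the margin has to be of order $s^\lambda$.

**Proposition 1.** *Let $\lambda\ge2$, $s\ge80\lambda$ and $F=\lambda n$ with $1\le n\le s^{\lambda-2}$. There are neighbors and a private point with $N=1$ and $\Delta\ge ns^2/(40\lambda)$. In particular, $n=s^{\lambda-2}$ gives $\Delta\ge s^\lambda/(40\lambda)$.*

*Proof.* Split the features into $\lambda$ groups of size $n$, with indicator vectors $\chi_1,\dots,\chi_\lambda$. Let

$$a_1=0,\qquad a_{k+1}=\chi_k+s\chi_{k+1},\qquad x=x_0\mathbf 1,\quad x_0=\lfloor s/3\rfloor.$$

For a candidate $y$, put $\sigma_k=\chi_k\cdot(y-x)$. By (6), $\sigma_k=-s\sigma_{k+1}$, so $s^{\lambda-1}$ divides $\sigma_1$. Since $|\sigma_1|<ns\le s^{\lambda-1}$, all $\sigma_k$ vanish. Then $\|y\|=\|x\|$ gives $\|y-x\|^2=-2x_0\sum_k\sigma_k=0$. Hence $N=1$.

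Given $\|\zeta\|_\infty\le ns^2/(40\lambda)$, we construct a random $Y\in\mathcal X^F$ with $\mathbb E\,T(Y)=D+\zeta$. Give the features of group $k$ a common law with mean $x_0+\mu_k$, where

$$\mu_1=-x_0,\qquad-2n(\mu_k+s\mu_{k+1})=\zeta_{k+1}-\zeta_1.$$

This makes group 1 identically zero and matches all differences of squared distances. By induction, $|\mu_k|\le1+s/(40\lambda)$ for $k\ge2$, so these groups have means within $s/(20\lambda)$ of $s/3$.

A law on $\mathcal X$ with mean $t$ can have any second moment in $[t^2+1/4,\,st]$. The sum of the groups' second moments can therefore take any value in

$$\Big[\Big(\frac{\lambda-1}9+\frac1{20}\Big)s^2,\ \Big(\frac{\lambda-1}3-\frac1{20}\Big)s^2\Big].$$

The required value is $\lambda x_0^2+\zeta_1/n$. It is within $s^2/48$ of $\lambda s^2/9$, so it lies in this interval. □

In this example, $\sum_k(-1/s)^k\chi_k$ is orthogonal to every neighbor but not to $x$. Reflecting $x$ along this vector gives a second real solution. The example therefore passes the real-valued uniqueness check in Algorithm 1 of [1], although the integer point is fully disclosed. A little noise removes such examples.

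**Proposition 2.** *Let $\lambda\ge2$ and fix $a_1$. Let the entries of $a_2,\dots,a_\lambda$ be independent, each uniform on its own arbitrary pair of consecutive elements of $\mathcal X$. Suppose $F\ge3\lambda^2(\ell+j)$ for an integer $j\ge1$. Then, with probability at least $1-3\lambda^22^{-j}$, inequality (7) holds for all $x$ with $\Delta>0$ simultaneously, with $C_\lambda s^\lambda$ replaced by $O(s^2\log q)$.*

*Proof.* Assign $3(\lambda+1)$ blocks of $\ell+j$ features to each $k\in[m]$, all disjoint, and keep one spare feature. In a block assigned to $k$, we seek a $\{0,\pm1\}$ vector $v$ with at most $\ell$ nonzero entries and $L(v)=(\mathbf e_k;0)$.

Expose the features in order while growing a dissociated set. At feature $i$, first expose everything except $a_{k+1,i}$. This leaves two equally likely values of $g_i$, which differ by $(\mathbf e_k;0)$. If neither is a $\{0,\pm1\}$ combination of the values on the current set, add $i$ to the set. This happens fewer than $\ell$ times. Otherwise, with probability at least $1/2$ the value *not* taken is such a combination, and subtracting it from $g_i$ gives $v$ up to sign. A block thus fails with probability at most $2^{-j}$.

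If no block fails, let $\mathcal C$ consist of the spare feature and the supports of these vectors, with $y^0=c$ and $\mathcal B=\emptyset$. The spare feature corrects the parity of $\beta$. Each remaining coordinate of the error is at most $(\lambda+1)s\le3(\lambda+1)c$ in absolute value, and is corrected by adding the vectors $v$ with coefficients in $[-c,c]$. This is a corrector of size $3\lambda^2\ell$ for every $x$, so Lemma 5 applies. □

## 4. NUMERICAL EVALUATION

We evaluate Theorem 1 at the MNIST parameters of [1]: $F=784$, $s=255$, $\lambda=1$ and $d_{max}=9s$. Here $n=777$. Let $d_{min}^2\le D\le d_{max}^2$.

For $\theta\ge0$, we have $Z^*(\theta)\ge\int_0^qe^{-\theta u^2}du$. By Jensen's inequality, $\psi_n/n$ is at least the entropy of any density on $[0,q]$ with second moment at most $D/n$. Take the half-Gaussian of scale $\sigma=d_{min}/\sqrt n$, truncated to $[0,q]$. Its entropy is

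$$\log\big(\sigma\sqrt{\pi e/2}\big)+\log\alpha-z\varphi(z)/\alpha,$$

where $z=q/\sigma$, $\varphi$ is the standard normal density, and $\alpha=\int_{-z}^z\varphi$. For $d_{min}\le7s$, we have $z\ge3.99$, and the last two terms sum to more than $-10^{-3}$.

For $\theta\le0$, keep the 161 values $t$ with $|t-127|\ge48$. Their mean squared deviation from 127 exceeds $87^2>d_{max}^2/n$. So $\psi_n/n\ge\log161$, which exceeds the entropy above. Consequently,

$$N^*(D)\ge(Fq)^{-4}\Big(e^{-0.001}\,d_{min}\sqrt{\pi e/(2n)}\Big)^n.$$

In the other direction, take $\theta=F/(2d_{min}^2)$ and use $Z^*\le1+\frac12\sqrt{\pi/\theta}$. This gives $N^*(d_{min}^2)\le\big(\sqrt e+d_{min}\sqrt{\pi e/(2F)}\big)^F$.

**Table 1.** Worst-case number of candidates.

| $d_{min}$ | Estimate of [1] | Our lower bound | Our upper bound |
|---|---|---|---|
| $3s$ | $1.46\times10^5$ | $10^{1341}$ | $10^{1384}$ |
| $5s$ | $4.06\times10^5$ | $10^{1513}$ | $10^{1554}$ |
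| $7s$ | $7.96\times10^5$ | $10^{1626}$ | $10^{1667}$ |

The protocol is unchanged, so these guarantees come at no cost in accuracy.

## 5. CONCLUSION

For every fixed $\lambda\ge2$, maximum entropy gives the exponent of the candidate count once the margin is much larger than $s^\lambda$, and a margin of order $s^\lambda$ can still allow full disclosure. For one neighbor, Theorem 1 gives the worst case up to a polynomial factor, away from the largest distances. Our constants $C_\lambda$ are large, so Theorem 2 gives no numerical guarantee at the MNIST dimension. As in [1], the metric counts every point of the box and does not model an adversary's prior knowledge of the data.
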